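# Learning Influence using Hyperparameters: A Cube-Root Law for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparametric independent cascade model derives all diffusion probabilities of an $n$-node network from one vector of dimension $d$. We ask how many cascades are needed to predict *influence*, the expected final size of a cascade. We assume that the model is correct, that the in-degrees and the hyperparameter are bounded, and that the probabilities are bounded away from 0 and 1. The learner knows the graph and its features, chooses the seeds, and observes activation times. For fixed $d$, the number of single-seed cascades needed for relative error $\epsilon$ is $\tilde\Theta(n^{1/3}/\epsilon^2)$. A polynomial-time algorithm uses $\tilde{\mathcal O}(d^2n^{1/3}/\epsilon^2)$ such cascades and returns one hyperparameter that is accurate for every seed set simultaneously. Every algorithm needs $\Omega(d^{2/3}n^{1/3}/\epsilon^2)$ seeds, even to estimate the influence of single nodes. For that task we match the lower bound in all three parameters, up to logarithms, when $\epsilon\le d^{-5/3}$. The upper bounds rest on a tail inequality for weighted percolation on directed graphs of bounded in-degree.

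## 1. Introduction

Diffusion models are learned in order to predict how far information will spread and to decide where to seed it (Kempe et al., 2003). The independent cascade (IC) model has a parameter for every edge, and the standard guarantees for learning it are correspondingly expensive. The PAC bounds of Narasimhan et al. (2015) grow with the number of edges. The learn-then-optimize bound of Chen et al. (2021) is of order $n^6/k^2$ cascades for choosing $k$ seeds. Sadeh et al. (2020) need only $\tilde{\mathcal O}(k\tau)$ simulations for a diffusion of $\tau$ steps, but each simulation reveals every edge. Eckles et al. (2019) seed an unknown network using limited queries, at an additive loss of $\epsilon n$.

Kalimeris et al. (2018) proposed to let each probability be a sigmoid of known features and a global hyperparameter $\theta\in\mathbb R^d$. For bounded degrees they proved a sample complexity that does not depend on the network. Their guarantee concerns the log-likelihood of one activation step. Influence is the result of many steps, and errors compound. The worst-case Lipschitz constant of influence in $\theta$ is bounded by $n|E|$ (Kalimeris et al., 2019), which calls for a very precise estimate. Regret bounds for feature-based influence bandits also carry polynomial factors in the size of the network (Wen et al., 2017). These results leave open how much the hyperparametric assumption saves when the goal is influence.

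**A simple example.** Take a binary tree of depth $K$ whose edges share one unknown probability $p\le1/2$. The root has influence $\sum_{t\le K}(2p)^t$. Near $p=1/2$ this changes by a constant factor when $p$ moves by $1/K$, so about $K^2$ activation attempts must be observed. A cascade provides $\mathcal O(K)$ attempts on average. Hence about $K$ cascades are needed to learn a single parameter well enough. In a tree $K$ is logarithmic in $n$, but the tree can be folded into about $K^3$ nodes without much change in its behavior. This gives $K\approx n^{1/3}$, the scale familiar from critical random graphs (Aldous, 1997). Our main result is that, up to logarithms, no network is harder.

### 1.1. From Likelihood to Influence

We work in the regime where the bound of Kalimeris et al. (2018) is independent of the network: in-degrees and the coordinates of $\theta$ are bounded, and probabilities are bounded away from 0 and 1. We assume that the model is correct and that the learner chooses the seeds. We answer three questions.

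- *Can influence be learned at a cost independent of the network?* No. Estimating the influence of single nodes within $1\pm\epsilon$ requires $\Omega(d^{2/3}n^{1/3}/\epsilon^2)$ seeds. Finding a node with a quarter of the maximum influence requires $\Omega(d^{2/3}n^{1/3})$ seeds (Theorem 4).
- *Can it be learned efficiently at a cost far below the size of the network?* Yes. In polynomial time, $\tilde{\mathcal O}(d^2n^{1/3}/\epsilon^2)$ single-seed cascades yield a model that is accurate within $1\pm\epsilon$ on all seed sets. This gives a $(1-1/e-\epsilon)$-approximation for influence maximization with every budget (Theorem 2).
- *How much does the low dimension save?* For the influence of single nodes and $\epsilon\le d^{-5/3}$, the cost is $\tilde\Theta(d^{2/3}n^{1/3}/\epsilon^2)$ (Theorems 3 and 4). It is $\Omega(n/\epsilon^2)$ without the hyperparametric assumption.

We assume nothing about the depth of cascades, their criticality, or the conditioning of the features. To our knowledge, Theorem 2 is the first bound sublinear in $n$ for relative-error learning of influence in this model. Two limitations remain. Our constants are exponential in the square of the in-degree, and for the guarantee on all seed sets we do not close the gap between $d^{2/3}$ and $d^2$.

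The main tool is Theorem 1. It combines a stochastic comparison of Vanneuville (2023), the tree-splitting argument of Hutchcroft (2021), and a relative-entropy bound for explorations of the kind used by Dewan & Muirhead (2023). The new step applies the entropy bound to a search that runs *backward* from a sparse random set of edges. This is where the exponent $1/3$ arises.

## 2. The Hyperparametric Model

The network is a known simple directed graph $G=(V,E)$ with $n\ge2$ nodes and in-degrees at most $\Delta$. Out-degrees are unrestricted.

**Independent Cascade model.** Each edge $e$ is independently *live* ($\omega_e=1$) with probability $p_e$, and is otherwise *closed*. The cascade from a nonempty seed set $S$ is the sequence $V_0=S,V_1,\dots$, where $V_\tau$ contains the nodes at live distance $\tau$ from $S$. We write $S\to z$ if $z$ is reached. The *influence* of $S$ is $f_p(S)=\sum_z\mathbb P_p[S\to z]\ge1$.

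**Hyperparametrization.** Each edge has a known feature vector $x_e\in[0,1]^d$, where $d\le n$. We set $p_e(\theta)=\sigma(\langle\theta,x_e\rangle)$ for the sigmoid $\sigma$, and $f_\theta=f_{p(\theta)}$. The true hyperparameter $\theta^*$ lies in the polytope
$$\mathcal H=\{\theta\in[-B,B]^d:\ p_e(\theta)\in[\lambda,1-\lambda]\text{ for all }e\}.$$

**Samples.** In each round the learner chooses one seed and observes a fresh cascade. It does not see which edge caused an activation. For a seed $w$ we use three random sets of edges.

- $\mathrm{Seen}(w)$ contains $(u,v)$ if some live path from $w$ to $u$, possibly of length zero, avoids $v$.
- $\mathrm{Test}(w)$ contains the edges tested by the *search* from $w$. This is breadth-first search in a fixed order, which reveals the state of $(u,v)$ only if $v$ has not yet been reached. Its transcript determines the cascade.
- $\mathrm{Clean}(w)$ contains $(u,v)$ if, for some $\tau$, the node $u$ is the only in-neighbor of $v$ in $V_\tau$ and $v\notin V_0\cup\dots\cup V_\tau$. The cascade reveals the states of these edges. They give the samples with a single active parent, whose log-likelihood is concave.

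We have $\mathrm{Clean}(w)\subseteq\mathrm{Test}(w)\subseteq\mathrm{Seen}(w)$, and all three contain the out-edges of $w$.

**Weights and marks.** For weights $c\in\mathbb R_{\ge0}^E$ write $c(F)=\sum_{e\in F}c_e$. Following the ghost-field method (Aizenman & Barsky, 1987), *mark* each edge with probability $1-e^{-c_e}$, independently of everything else. Define
$$M_w(p,c)=\mathbb E_p\big[1-e^{-c(\mathrm{Seen}(w))}\big],\qquad U_w(p,c)=\mathbb E_p\big[\min\{1,c(\mathrm{Test}(w))\}\big].$$
Thus $M_w$ is the probability that $w$ sees a marked edge.

**Conventions.** The parameters $\Delta,\lambda,B$ are constants. The constants $C,C_1,\dots$ and those in $\mathcal O(\cdot)$ depend only on them. Put
$$\gamma=\lambda^\Delta,\qquad\kappa=\lambda^{\Delta^2},\qquad\alpha=\frac{\lambda}{32(\Delta+2)}.$$
For $\epsilon,\delta\in(0,1/2)$ let $L=\ln(C_0nd/\epsilon\delta)$ and $\zeta=e^{-20L}$, where the large constant $C_0$ is chosen last. All proofs remain valid for larger $L$. The notation $\tilde{\mathcal O}$ hides powers of $L$. The standard inequalities we use are stated in Appendix A.

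## 3. Certifying a Hyperparametric Model

Think of $c_e$ as the learner's squared uncertainty about edge $e$. With about $n^{1/3}$ cascades, it can hope to ensure that each seed meets substantial uncertainty with probability at most $n^{-1/3}$. This seems too weak, because a much rarer event may reach the whole network and dominate the influence. We show that at this threshold the tail collapses: the uncertainty met by a cascade is small with overwhelming probability.

### 3.1. Tail Bounds via Backward Search

Fix $p\in[\lambda,1-\lambda]^E$, weights $c$, and $\mu\le1/2$ such that $M_w:=M_w(p,c)\le\mu$ for every $w$. A node always sees its out-edges, so
$$\sum_{e\text{ leaving }w}c_e\le-\ln(1-M_w)\le2M_w\le1.\tag{1}$$
We first study the *thinned* probabilities $q=(1-\mu)p$. The next lemma is a directed, weighted version of Theorem 2 of Vanneuville (2023).

**Lemma 1.** *For every $w$, $\ \mathbb E_q[e^{c(\mathrm{Test}(w))}]\le2$.*

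*Proof.* In a state $s$ of the search, let $R$ be the set of reached nodes. Call an edge *pending* if it is untested and its head is outside $R$. Draw fresh states for the pending edges according to $p$. Let $Q(s)$ contain each pending edge $(u,v)$ such that $u$ is reachable from $R$ along live pending edges while avoiding $v$. Put $\phi(s)=\mathbb E_p[e^{-c(Q(s))}]\le1$. Initially $\phi=1-M_w\ge1/2$.

Suppose that $e=(a,y)$ is tested next, leading to state $s_0$ if it is closed and $s_1$ if it is live. Let $Q_i$ be $Q(s)$ with $\omega_e$ set to $i$, and let $\phi_i=\mathbb E_p[e^{-c(Q_i)}]$. Then $\phi(s)=p_e\phi_1+(1-p_e)\phi_0$. The set $Q_i$ contains the disjoint union of $\{e\}$ and $Q(s_i)$, so $e^{c_e}/\phi(s_i)\le1/\phi_i$.

Let $Q'$ be the set of edges seen from $y$ along the other pending edges. Then $Q_0\subseteq Q_1\subseteq Q_0\cup Q'$. Both $c(Q_0)$ and $c(Q')$ are increasing in the edge states, and $\mathbb E_p[e^{-c(Q')}]\ge1-M_y$. Harris's inequality gives $x:=\phi_1/\phi_0\in[1-\mu,1]$. Hence $q_e\le p_ex$, and
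$$\Big(\frac{q_e}{\phi_1}+\frac{1-q_e}{\phi_0}\Big)\phi(s)=\Big(1+q_e\frac{1-x}{x}\Big)\big(1-p_e(1-x)\big)\le1-p_e^2(1-x)^2\le1.$$
So $e^{c(\text{edges tested so far})}/\phi(s)$ is a supermartingale when the search runs under $q$. It starts at most at 2 and ends at least at $e^{c(\mathrm{Test}(w))}$. □

An *out-tree* is a subtree of $G$ directed away from its root. Let $J=\lceil(2/\gamma)\log_2(400n)\rceil$, and let $\mathcal K$ be the event that some live out-tree contains at least $J$ marked edges.

**Lemma 2.** $\mathbb P_q[\mathcal K]\le0.01$.

*Proof.* Fix the marks and order the out-trees with at least $J$ marks. Condition on $T$ being the first live one. The edges outside $T$ then follow the product law conditioned on a decreasing event.

Call a marked edge of $T$ *lonely* if all other edges into its head are closed. These other edges lie outside $T$, and distinct edges of $T$ have distinct heads. Under the product law, the marked edges are therefore lonely independently, each with probability at least $\gamma$. Since $\gamma J\ge8$, Chebyshev's inequality shows that at least $\gamma J/2$ are lonely with probability at least $1/2$. This event is decreasing, so by Harris's inequality the bound survives the conditioning.

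The search from the root of $T$ tests every lonely edge, because it has no other way to reach that edge's head. Let $N_w$ count the marked edges in $\mathrm{Test}(w)$. Since $2-e^{-t}\le e^t$, Lemma 1 gives $\mathbb E_q[2^{N_w}]\le2$. Thus
$$\mathbb P_q[\mathcal K]\le2\sum_w\mathbb P_q[N_w\ge\gamma J/2]\le4n\,2^{-\gamma J/2}\le0.01.\qquad\square$$

We can now prove the main technical result.

**Theorem 1** (Tail collapse)**.** *Let $G$ have in-degrees at most $\Delta$, let $p\in[\lambda,1-\lambda]^E$, and let $c\ge0$. Suppose that*
$$\max_wM_w(p,c)\le\mu\le\tfrac12\qquad\text{and}\qquad\mu^2\sum_wM_w(p,c)\le\alpha.$$
*Then, with probability at least $1-\zeta$, every live out-tree $T$ has $c(T)\le CL^2$. Moreover, for each fixed induced subgraph and start node, the search tests edges of total weight at most $CL^2$ with probability at least $1-2\zeta$.*

In particular, the hypotheses hold if $M_w\le(\alpha/n)^{1/3}$ for all $w$.

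*Proof.* We first transfer Lemma 2 from $q$ to $p$. Reveal the marks. For each marked edge $(u,v)$, reveal its state and search backward from $u$ in $G-v$, revealing all edges into each node reached.

This procedure decides $\mathcal K$. Indeed, prune a witnessing tree to the root paths that end in marked edges. The root path to the tail of a marked edge avoids its head, so every edge of the pruned tree is revealed.

A revealed edge is either marked or has a head that sees a mark. By (1), the expected number of revealed edges under $p$ is at most
$$\sum_ec_e+\Delta\sum_wM_w\le(\Delta+2)\sum_wM_w.$$
Each contributes relative entropy at most $(p_e-q_e)^2/(q_e(1-q_e))\le2\mu^2/\lambda$. So the relative entropy of the transcript under $p$, with respect to its law under $q$, is at most $2(\Delta+2)\alpha/\lambda=1/16$. Pinsker's inequality gives
$$\mathbb P_p[\mathcal K]\le0.01+\sqrt{1/32}<1/e.$$

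Next we amplify this bound, following Hutchcroft (2021). An out-tree with at least $2Jr$ marks contains $r$ edge-disjoint out-trees with at least $J$ marks each. To see this, take a deepest node whose subtree has at least $J$ marks. Each of its branches, consisting of an out-edge and the subtree below it, has at most $J$ marks. Remove branches carrying between $J$ and $2J$ marks in total, and repeat. The event $\mathcal K$ is increasing in the independent bits that record live and marked edges. By the BK inequality, a live out-tree with at least $2Jr$ marks exists with probability at most $e^{-r}$.

By (1), each edge is marked with probability at least $c_e/2$. By Chebyshev's inequality, a given tree with $c(T)\ge8Jr$ receives at least $2Jr$ marks with probability at least $1/2$. The marks are independent of the edge states, so such a live tree exists with probability at most $2e^{-r}$. Taking $r=\lceil\ln(2/\zeta)\rceil$ proves the first claim.

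For the second claim, note that $\mathbb E_p[e^{-c_e\omega_e}]\le e^{-\lambda c_e/2}$. Hence $\exp\big(\frac\lambda2c(\text{tested edges})-c(\text{tested live edges})\big)$ is a supermartingale, and it ends below $1/\zeta$ with probability at least $1-\zeta$. The tested live edges form an out-tree, so the first claim completes the proof. □

### 3.2. From One Seed to All Seed Sets

A search that meets little uncertainty has almost the same law under all plausible models. The proof of the next lemma is in Appendix B.

**Lemma 3.** *Let $b\in\mathbb R^E_{\ge0}$ and $q,q'\in[\lambda,1-\lambda]^E$. Suppose a procedure adaptively reveals distinct edges whose total $b$-weight never exceeds $\rho$. There is $\eta=C\sqrt{\rho L}$ such that the following hold.*

1. *If $a_e^2\le b_e$ for all $e$, then $|\sum_{e\text{ revealed}}(\omega_e-q_e)a_e|\le\eta$ with probability at least $1-\zeta$ under $q$.*
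2. *If $\rho\le1$ and $(q_e-q'_e)^2\le b_e$ for all $e$, then the log-likelihood ratio of the transcript lies in $[-\eta,\eta]$ with probability at least $1-\zeta$ under either law. Hence $\mathbb E_{q'}[\Phi]\le e^\eta\,\mathbb E_q[\Phi]+\zeta$ for every $[0,1]$-valued function $\Phi$ of the transcript.*

A cascade from a large seed set may meet a great deal of uncertainty, so Lemma 3 does not apply to it directly. Monotonicity handles this case.

**Lemma 4.** *Let $p,p'\in[\lambda,1-\lambda]^E$ satisfy $(p_e-p'_e)^2\le b_e$. Suppose that under $p$ each search in each induced subgraph tests $b$-weight at most $\rho\le1$ with probability at least $1-2\zeta$, and that the $\eta$ of Lemma 3 is at most $\epsilon/4$. Then $|f_p(S)-f_{p'}(S)|\le\epsilon f_{p'}(S)$ for every $S$.*

*Proof.* Let $p^-$ be the coordinatewise minimum of $p$ and $p'$, and let $q\in\{p,p'\}$. Truncate each search just before its weight would exceed $\rho$. By Lemma 3, truncation occurs with probability at most $4\zeta$ under $q$. Applying Lemma 3 again gives, in every induced subgraph,
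$$\mathbb P_q[w\to z]\le e^\eta\,\mathbb P_{p^-}[w\to z]+5\zeta.\tag{2}$$

Couple configurations $\omega^-\le\omega$ with laws $p^-$ and $q$, independently across edges. Write $S=\{s_1,\dots,s_k\}$, and let $R_i$ be the set reached from $s_1,\dots,s_{i-1}$ in $\omega$. Let $F_i$ be the event that $s_i,z\notin R_i$ and that $s_i$ reaches $z$ in $G-R_i$ using $\omega$. Define $F_i^-\subseteq F_i$ with the same $R_i$, but require the last connection to use $\omega^-$.

The events $F_i$ partition the event that $S\to z$ in $\omega$. The events $F_i^-$ are therefore disjoint, and each implies $S\to z$ in $\omega^-$. Conditioning on $R_i$ involves only edges with tails in $R_i$, so (2) gives $\mathbb P[F_i]\le e^\eta\,\mathbb P[F_i^-]+5\zeta$. Summing over $i$ and $z$,
$$f_{p^-}(S)\le f_q(S)\le e^\eta f_{p^-}(S)+5n^2\zeta\le(1+\epsilon/2)f_{p^-}(S).$$
This holds for both $q=p$ and $q=p'$. □

## 4. Algorithms

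The likelihood of a full cascade is not concave in $\theta$. Our algorithms use only clean edges. The next lemma, proved in Appendix B, shows that this costs a constant factor.

**Lemma 5.** *For $p\in[\lambda,1-\lambda]^E$, every node $w$ and every $F\subseteq E$,*
$$\mathbb P_p[\mathrm{Clean}(w)\cap F\ne\emptyset]\ge\kappa\,\mathbb P_p[\mathrm{Seen}(w)\cap F\ne\emptyset].$$

Take $F$ to be the set of marked edges and use $1-e^{-t}\le\min\{1,t\}\le2(1-e^{-t})$. This gives
$$\kappa M_w(p,c)\le\mathbb E_p\big[\min\{1,c(\mathrm{Clean}(w))\}\big]\le U_w(p,c)\le2M_w(p,c).\tag{3}$$

**Algorithm 1.** For large constants $C_1,C_2,C_3$, chosen in this order, set
$$\beta=C_1dL,\qquad\Lambda=C_2L^3/\epsilon^2,\qquad\mu=(\alpha/n)^{1/3},\qquad m=\lceil C_3\Lambda\beta dL/\mu\rceil.$$
Repeat the following at most $m$ times.

1. Find $\hat\theta\in\mathcal H$ that maximizes, within an additive 1, the logistic log-likelihood of all clean edges observed so far.
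2. Let $\Sigma=\mathrm{Id}+\sum xx^\top$, summing over these observations. Set $b_e=\beta\,x_e^\top\Sigma^{-1}x_e$ and $c=\Lambda b$.
3. By simulating the model $\hat\theta$, estimate every $U_w(p(\hat\theta),c)$ within $\kappa\mu/4$.
4. If all estimates are at most $\kappa\mu/2$, return $\hat\theta$. Otherwise observe a real cascade from a node with the largest estimate.

**Theorem 2** (All seed sets)**.** *In the model of Section 2, Algorithm 1 observes $\mathcal O(d^2n^{1/3}L^5/\epsilon^2)$ single-seed cascades and runs in time polynomial in $n,d,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it returns $\hat\theta\in\mathcal H$ such that*
$$|f_{\hat\theta}(S)-f_{\theta^*}(S)|\le\epsilon f_{\theta^*}(S)\qquad\text{for every seed set }S.$$

*Proof.* Step 1 is a concave program. Polynomially many simulations make all estimates in Step 3 accurate with probability at least $1-\delta/3$. Write $\hat p=p(\hat\theta)$ and $p^*=p(\theta^*)$. At all times $\ln\det\Sigma\le d\ln(1+m\Delta n)=\mathcal O(dL)$.

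*Confidence.* Order the clean observations by cascade, time step and head. Whether an edge is clean is determined before its state is revealed. So the self-normalized bound in Appendix A applies to $Z=\sum(\omega_e-p_e^*)x_e$. With probability at least $1-\delta/3$ we have $\|Z\|^2_{\Sigma^{-1}}=\mathcal O(dL)$ in every round.

Let $D=\hat\theta-\theta^*$. Since $\sigma'\ge\lambda/2$ throughout $\mathcal H$, near-optimality of $\hat\theta$ gives
$$-1\le\langle Z,D\rangle-\frac\lambda4\sum\langle D,x\rangle^2.$$
Thus $\|D\|_\Sigma^2\le4B^2d+\frac4\lambda\big(1+\|Z\|_{\Sigma^{-1}}\|D\|_\Sigma\big)$, and so $\|D\|^2_\Sigma\le\beta$. In every round, therefore,
$$(\hat p_e-p_e^*)^2\le\langle\hat\theta-\theta^*,x_e\rangle^2\le b_e\qquad\text{for all }e.\tag{4}$$

*Correctness.* When the algorithm returns, $U_w(\hat p,c)\le\kappa\mu$ for all $w$. By (3), $M_w(\hat p,c)\le\mu$. Theorem 1 shows that under $\hat p$ each search in each induced subgraph tests $b$-weight at most $\rho=CL^2/\Lambda$ with probability at least $1-2\zeta$. For large $C_2$ we have $\eta\le\epsilon/4$. Lemma 4 and (4) give the claimed accuracy.

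*Termination.* Consider a round in which (4) holds, the estimates are accurate, and $w$ is seeded. Then $U_w(\hat p,c)\ge\kappa\mu/4$. The value $\min\{1,c(\mathrm{Test}(w))\}$ is determined by the search truncated before its $b$-weight exceeds $1/\Lambda$. Lemma 3 gives $U_w(\hat p,c)\le2U_w(p^*,c)+\zeta$, so $U_w(p^*,c)\ge\kappa\mu/16$. By (3), the variable
$$X_t=\min\{1,c(\mathrm{Clean}(w))\}$$
of this round has conditional mean at least $\kappa^2\mu/32$. Set $X_t=1$ in all other rounds, including those after termination. By the Chernoff bound for adapted variables, $\sum_{t\le m}X_t\ge m\kappa^2\mu/64$ with probability at least $1-\delta/3$.

Suppose that all three good events occur and the algorithm never returns. If a round changes $\Sigma$ to $\Sigma+A$, then
$$X_t\le\Lambda\beta\min\{1,\operatorname{tr}(\Sigma^{-1}A)\}\le2\Lambda\beta\ln\frac{\det(\Sigma+A)}{\det\Sigma}.$$
The sum telescopes to $\mathcal O(\Lambda\beta dL)$, a contradiction for large $C_3$. □

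Running the greedy algorithm of Kempe et al. (2003) on $\hat\theta$ now gives a $(1-1/e-\mathcal O(\epsilon))$-approximate seed set for the true model. The same cascades serve every budget.

Theorem 2 used only the bound on $\max_wM_w$. Using $\sum_wM_w$ as well gives the optimal dependence on $d$ in the leading term. The proof is in Appendix C.

**Theorem 3** (Single nodes)**.** *In the model of Section 2, there is a polynomial-time algorithm that observes*
$$\tilde{\mathcal O}\Big(\frac{d^{2/3}n^{1/3}}{\epsilon^2}+\frac{d^{7/3}n^{1/3}}{\epsilon}\Big)$$
*single-seed cascades and, with probability at least $1-\delta$, estimates $f_{\theta^*}(\{w\})$ within a factor $1\pm\epsilon$ for every $w\in V$.*

## 5. Lower Bounds

Sadeh et al. (2020) use the critical binary tree to show that cascade sizes can have large variance. We need a network of polynomial size that behaves like this tree.

**Lemma 6.** *For every even $K\ge32$ there is a graph with $(K+1)K^2$ nodes, in- and out-degrees at most 2, and a node $s$, such that the following hold when all edges have probability $p$.*

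1. *If $p\le1/2$, a cascade from $S$ makes at most $2K|S|$ activation attempts in expectation.*
2. *If $p=p_-:=(1-8/K)/2$, every node has influence less than $K/8$.*
3. *If $p=1/2$, the node $s$ has influence at least $K/2$.*

*Proof.* Take layers $0,\dots,K$ of $K^2$ nodes each, with $s$ in layer 0. Independently for each $t<K$, split layer $t$ into pairs uniformly at random. Join each pair by all four edges to its own pair of nodes in layer $t+1$. A node reaches at most $(2p)^t$ nodes in expectation $t$ layers ahead. This proves the first two claims for every choice of pairings.

Let $p=1/2$, and let $Z_t$ count the nodes of layer $t$ reached from $s$. A pair with one active node activates one node on average, and a pair with two active nodes activates $3/2$. Averaging also over the pairings,
$$\mathbb E[Z_{t+1}]=\mathbb E[Z_t]-\frac{\mathbb E[Z_t(Z_t-1)]}{4(K^2-1)}.$$
The process is dominated by a branching process with offspring law $\mathrm{Bin}(2,1/2)$, so $\mathbb E[Z_t(Z_t-1)]\le t/2$. Hence $\mathbb E[Z_t]\ge1-K^2/(16(K^2-1))\ge1/2$ for all $t\le K$. Some choice of pairings therefore satisfies the third claim. □

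**Theorem 4.** *Let $n\ge2\cdot10^5$, $2\le d\le n$ and $\epsilon\le1/4$. There is a network with $\Delta=2$, $\lambda=1/4$ and $B=1$ on which the following hold, even for learners that adaptively choose arbitrary seed sets and see the outcome of every activation attempt.*

1. *Estimating the influence of all single nodes within $1\pm\epsilon$, with probability $2/3$ for every $\theta^*$, requires $\Omega(d^{2/3}n^{1/3}/\epsilon^2)$ seeds in total. For some $\theta^*$ it requires $\Omega(d^{1/3}n^{2/3}/\epsilon^2)$ observed attempts in expectation.*
2. *If $d\ge4$, finding a node with at least a quarter of the maximum single-node influence, with probability $2/3$ for every $\theta^*$, requires $\Omega(d^{2/3}n^{1/3})$ seeds in total.*

*Proof.* Let $r=\min\{\lfloor d/2\rfloor,\lfloor n/10^5\rfloor\}=\Theta(d)$. Let $K$ be the largest even integer with $r(K+1)K^2\le n$, so that $K\ge32$ and $K=\Theta((n/d)^{1/3})$. Take $r$ copies of the graph of Lemma 6 and pad with isolated nodes.

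Give each node of copy $j$ the $j$th unit vector of $\mathbb R^r$. As in Kalimeris et al. (2018), an edge receives the concatenated features of its endpoints, here padded with zeros. A hyperparameter in $[-1,1]^d$ can then assign each copy any common probability in $[3/8,1/2]$.

For the first claim, divide $[p_-,1/2]$ into $\lfloor1/(2\epsilon)\rfloor$ equal intervals. The influence of $s$ grows by a factor of at least 4 over the whole range. So on some interval $[p_0,p_1]$, of length at most $16\epsilon/K$, it grows by a factor of at least $16^\epsilon>(1+\epsilon)/(1-\epsilon)$.

Let $\mathbb P_0$ be the law of the learner's transcript when all copies have probability $p_0$. Let $\mathbb P_j$ be its law when copy $j$ is changed to $p_1$. A correct learner distinguishes the two, so their total variation distance is at least $1/3$. If $N_j$ counts the attempts observed in copy $j$, then Pinsker's inequality and the chain rule give
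$$2/9\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le5(16\epsilon/K)^2\,\mathbb E_0[N_j].$$
Hence $\sum_j\mathbb E_0[N_j]=\Omega(rK^2/\epsilon^2)$. Each seed contributes at most $2K$ attempts in expectation, so $\Omega(rK/\epsilon^2)$ seeds are needed.

For the second claim take $p_0=p_-$ and $p_1=1/2$. Under $\mathbb P_j$ a correct output lies in copy $j$. Under $\mathbb P_0$, at least $r-1\ge r/2$ copies each contain the output with probability at most $1/2$. For each such $j$ the total variation distance is at least $1/6$, so $\mathbb E_0[N_j]=\Omega(K^2)$. Summing as before gives $\Omega(rK)$ seeds. □

Taking $d=n$ shows that the unrestricted IC model needs $\Omega(n/\epsilon^2)$ seeds. For fixed $d\ge2$, Theorems 2 and 4 show that the hyperparametric assumption lowers the cost to $\tilde\Theta(n^{1/3}/\epsilon^2)$.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

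Aizenman, M. and Barsky, D. J. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 1987.

Aldous, D. Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability*, 1997.

Chen, W., Sun, X., Zhang, J., and Zhang, Z. Network inference and influence maximization from samples. In *ICML*, 2021.

Dewan, V. and Muirhead, S. Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*, 2023.

Eckles, D., Esfandiari, H., Mossel, E., and Rahimian, M. A. Seeding with costly network information. arXiv:1905.04325, 2019.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

Hutchcroft, T. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probability Theory and Related Fields*, 2021.

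Kalimeris, D., Singer, Y., Subbian, K., and Weinsberg, U. Learning diffusion using hyperparameters. In *ICML*, 2018.

Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. In *ICML*, 2019.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Narasimhan, H., Parkes, D. C., and Singer, Y. Learnability of influence in networks. In *NIPS*, 2015.

Sadeh, G., Cohen, E., and Kaplan, H. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

van den Berg, J. and Kesten, H. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 1985.

Vanneuville, H. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110, 2023.

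Wen, Z., Kveton, B., Valko, M., and Vaswani, S. Online influence maximization under independent cascade model with semi-bandit feedback. In *NIPS*, 2017.

## A. Standard Inequalities

**Harris (1960).** Two decreasing functions of independent bits have nonnegative covariance.

**BK (van den Berg & Kesten, 1985).** Let $\mathcal K$ be an increasing event of finitely many independent bits. The probability that $\mathcal K$ has $r$ pairwise disjoint witnessing sets of 1-bits is at most $\mathbb P[\mathcal K]^r$.

**Chain rule and Pinsker.** Suppose a procedure adaptively reveals independent bits. The relative entropy between its transcripts under $p$ and $q$ is $\sum_e\mathbb P_p[e\text{ revealed}]\,\mathrm{kl}(p_e,q_e)$, where $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Chernoff for adapted variables.** If $X_1,\dots,X_m\in[0,1]$ have conditional means at least $\nu$, then $\mathbb P[\sum_tX_t<m\nu/2]\le e^{-m\nu/8}$.

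**Self-normalized bound (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_i\in\mathbb R^d$ be predictable and let $\xi_i\in[-1,1]$ be martingale differences. Put $\Sigma_t=\mathrm{Id}+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\xi_ix_i\Big\|^2_{\Sigma_t^{-1}}\le\ln\det\Sigma_t+2\ln(1/\delta).$$

## B. Omitted Proofs, Sections 3 and 4

*Proof of Lemma 3.* Let $Z$ be the running sum in the first claim. By Hoeffding's lemma, $\exp(tZ-t^2b(\text{revealed edges})/8)$ is a supermartingale for every real $t$. Thus $\mathbb P_q[|Z|>\eta]\le2e^{-2\eta^2/\rho}\le\zeta$.

For the second claim, an edge adds at most $\sqrt{b_e}/\lambda$ in absolute value to the log-likelihood ratio. Under either law, the conditional mean of this term is $\mathcal O(b_e)$. The means sum to $\mathcal O(\rho)=\mathcal O(\sqrt{\rho L})$, and the centered sum is bounded as in the first claim. To bound $\mathbb E_{q'}[\Phi]$, split according to whether the likelihood ratio exceeds $e^\eta$. □

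*Proof of Lemma 5.* For $e=(u,v)$ let $\tau_e$ be the live distance from $w$ to $u$ in $G-v$, with $\tau_e=\infty$ if $e$ is not seen. Take a configuration $\omega$ in which an edge of $F$ is seen. Let $e=(u,v)\in F$ minimize $\tau_e$, breaking ties in a fixed order. Let $P$ be a live path of length $\tau=\tau_e$ from $w$ to $u$ that avoids $v$.

Modify $\omega$ in two steps. First close all edges into $v$ other than $e$. Now $u$ is at distance $\tau$ from $w$, and $v$ is farther away or unreachable. Then, for each in-neighbor $u'\ne u$ of $v$ that is now at distance exactly $\tau$, close all edges into $u'$. No such $u'$ lies on $P$, so $P$ stays live. The second step changes no distance below $\tau$ and decreases no distance. Hence $e$ is clean in the resulting configuration $\omega'$.

We have only closed edges, and $\tau_e$ is unchanged. So $e$ is also the minimizer in $\omega'$, and it can be recovered from $\omega'$. Every preimage of $\omega'$ is obtained by opening closed edges that point to $v$ or to its in-neighbors other than $u$. There are at most $\Delta^2$ such edges, and each is closed with probability at least $\lambda$. The preimages therefore have total probability at most $\lambda^{-\Delta^2}\mathbb P_p[\omega']$. Summing over $\omega'$ completes the proof. □

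## C. The Dependence on the Dimension

We prove Theorem 3 by applying a classical one-step correction to the output of Algorithm 1. We may assume that the features span $\mathbb R^d$, since otherwise we work in their span. Write $f(w)$ for $f(\{w\})$.

**A first estimate.** Double $L$, and run Algorithm 1 with confidence $\delta/2$ and accuracy $\epsilon_0$, where
$$\epsilon_0^2=\frac{\epsilon}{C_4d^{1/3}L^{3/2}}$$
and $C_4$ is large. This uses $\tilde{\mathcal O}(d^{7/3}n^{1/3}/\epsilon)$ cascades. Condition on the good events in the proof of Theorem 2. Let $\theta_0$ be the output, and put $p^0=p(\theta_0)$ and $D=\theta^*-\theta_0$. The subscripts $0$ and $*$ refer to $\theta_0$ and $\theta^*$.

That proof and (1) give $\langle D,x_e\rangle^2\le b_e\le1/\Lambda\le\rho$, where $\rho L=\mathcal O(\epsilon_0^2)$ and $\rho\le1$. They also give $b(\mathrm{Test}(w))\le\rho$ except with probability $2\zeta$ under $\theta_0$. By Lemma 3 the same holds except with probability $4\zeta$ under $\theta^*$. On this event $b(\mathrm{Test}(w))\le\rho\min\{1,\Lambda b(\mathrm{Test}(w))\}$. The stopping rule therefore implies
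$$\mathbb E_0[b(\mathrm{Test}(w))]\le\rho(\mu+2\zeta\Delta n)=\mathcal O(\epsilon_0^2n^{-1/3}).\tag{5}$$

**Linearization.** Let $N$ be the size of the cascade from $w$. The gradient of $\ln f_\theta(w)$ at $\theta_0$ is
$$g_w=\frac1{f_0(w)}\,\mathbb E_0\Big[N\sum_{e\in\mathrm{Test}(w)}(\omega_e-p_e^0)x_e\Big].$$
Put $Z=\sum_{e\in\mathrm{Test}(w)}(\omega_e-p^0_e)\langle D,x_e\rangle$. The log-likelihood ratio of $\theta^*$ to $\theta_0$ on the search transcript is $Z+\mathcal O(b(\mathrm{Test}(w)))$. By Lemma 3, outside an event of probability $\mathcal O(\zeta)$ under both laws, we have $b(\mathrm{Test}(w))\le\rho$ and $|Z|=\mathcal O(\epsilon_0)$. There the likelihood ratio is $1+Z+\mathcal O(\epsilon_0^2)$. Since always $N\le n$ and $|Z|\le\Delta n$,
$$f_*(w)=f_0(w)\big(1+\langle g_w,D\rangle+\mathcal O(\epsilon_0^2)\big).\tag{6}$$

**The design.** Define
$$I_w=\sum_e\mathbb P_0[e\in\mathrm{Clean}(w)]\,p^0_e(1-p^0_e)\,x_ex_e^\top.$$
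If a distribution $\pi'$ maximizes $\ln\det I'$, where $I'=\sum_w\pi'_wI_w$, then first-order optimality gives $\operatorname{tr}(I'^{-1}I_w)\le d$ for all $w$ (Kiefer & Wolfowitz, 1960). Concave optimization finds a distribution with $2d$ in place of $d$. Let $\pi$ be its equal mixture with the uniform distribution, and let $I=\sum_w\pi_wI_w$. Then
$$I_w\preceq4d\,I,\qquad\sum_wI_w\preceq2n\,I,\qquad\sum_ex_ex_e^\top\preceq Cn\,I.\tag{7}$$
The last bound holds because each edge is clean when its tail is the seed.

**The gradient is small.** Fix $a$ with $\|a\|_I=1$ and put $h_e=\langle a,x_e\rangle^2$. Lemma 5, applied to single edges, gives $\mathbb E_0[h(\mathrm{Seen}(w))]\le Ca^\top I_wa$. Let $\Gamma=C_5d^{2/3}n^{1/3}$. By (7), the weights $h/\Gamma$ satisfy
$$\max_wM_w(p^0,h/\Gamma)\le Cd/\Gamma,\qquad\sum_wM_w(p^0,h/\Gamma)\le Cn/\Gamma.$$
Since $d\le n$ and $\Gamma^3=C_5^3d^2n$, the hypotheses of Theorem 1 hold for large $C_5$. Theorem 1 and the first part of Lemma 3 then give
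$$\Big|\sum_{e\in\mathrm{Test}(w)}(\omega_e-p^0_e)\langle a,x_e\rangle\Big|\le C\sqrt{L^3\Gamma}$$
with probability at least $1-3\zeta$ under $\theta_0$. By (1), the left side never exceeds $\Delta n\sqrt\Gamma$. Hence $|\langle g_w,a\rangle|\le C\sqrt{L^3\Gamma}$. As $a$ was arbitrary,
$$\|g_w\|^2_{I^{-1}}\le CL^3d^{2/3}n^{1/3}.\tag{8}$$

**The correction.** Observe a real cascade from a seed drawn from $\pi$, and form $Y=\sum_{e\text{ clean}}(\omega_e-p_e^0)x_e$. Then
$$\mathbb E_*[Y]=\sum_e\mathbb P_*[e\text{ clean}]\,(p_e^*-p_e^0)\,x_e.$$
Lemma 3, applied to the truncated search, gives $\mathbb P_*[e\text{ clean}]=(1+\mathcal O(\epsilon_0))\,\mathbb P_0[e\text{ clean}]$. The additive $\mathcal O(\zeta)$ is absorbed because both probabilities are at least $1/(2n)$. Also $p^*_e-p^0_e=(1+\mathcal O(\epsilon_0))\,p^0_e(1-p^0_e)\langle D,x_e\rangle$. By Cauchy–Schwarz, for every $a$,
$$|\langle a,\mathbb E_*[Y]-ID\rangle|\le C\epsilon_0\|a\|_I\|D\|_I.$$
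Take $a=I^{-1}g_w$. By (5), $\|D\|_I=\mathcal O(\epsilon_0n^{-1/6})$. With (8), this shows that $\langle a,Y\rangle$ estimates $\langle g_w,D\rangle$ with bias $\mathcal O(\epsilon_0^2d^{1/3}L^{3/2})\le\epsilon/8$.

For the variance, split $\omega_e-p_e^0$ into $\omega_e-p_e^*$ and $p_e^*-p_e^0$. The first part of $\langle a,Y\rangle$ is a martingale with second moment at most $\mathbb E_*\sum_{e\text{ clean}}\langle a,x_e\rangle^2\le C\|a\|_I^2$. The square of the second part is at most $b(\mathrm{Clean})\sum_{e\text{ clean}}\langle a,x_e\rangle^2$. Here $b(\mathrm{Clean})\le1$ except with probability $4\zeta$, and by (7) the product never exceeds $Cn^2\|a\|_I^2$. So
$$\mathbb E_*[\langle a,Y\rangle^2]\le C\|g_w\|^2_{I^{-1}}.$$

By (8), a median of means over $\mathcal O(L^4d^{2/3}n^{1/3}/\epsilon^2)$ cascades gives numbers $\xi_w$ with $|\xi_w-\langle g_w,D\rangle|\le\epsilon/4$ for all $w$, with probability at least $1-\delta/4$. The same cascades serve every $w$. Output $f_0(w)(1+\xi_w)$. By (6) its error is at most $\epsilon f_0(w)/2\le\epsilon f_*(w)$.

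**Running time.** The value $f_0(w)$ and the coefficients of $x_e$ in $f_0(w)g_w$ and of $x_ex_e^\top$ in $I_w$ are expectations, under the known model $\theta_0$, of variables bounded by $n$. Simulation estimates all of them within $\zeta$ in polynomial time, with probability at least $1-\delta/4$. By the last bound in (7), these errors change $I$ by a factor $1\pm\mathcal O(n^2\zeta)$ and $g_w$ by $\mathcal O(n^3\zeta)$ in the $I^{-1}$-norm. Both changes are negligible in the estimates above. □
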